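# Exact detection rates of Padé location tests in stable noise with unknown scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barone proposed detecting a signal in spherical $\alpha$-stable noise from the Padé poles of $m$ independent records of even length $n$. We determine how well any such method can do when its level must hold for every elliptical noise. For fixed $n$ and weak signals in spherical stable noise with $\alpha\ne1$, the least signal-to-noise ratio detectable from poles and zeros has order $m^{-1/4}$, $m^{-1/6}$ or $m^{-1/8}$, depending on $\alpha$ and on whether $n=2$. The poles alone attain these rates. For $\alpha=1$ no signal of any strength is detectable. We find all Gaussian scale mixtures with this property, among those whose scale has all negative moments. We also prove that no nonspherical centered elliptical noise has the pole law of spherical noise.

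*Key words:* Padé approximants; stable noise; elliptical distributions; singular information

## Introduction

The poles and zeros of a Padé approximant are unchanged when the data are multiplied by a constant. Their law under spherical noise is therefore independent of the radial density, which makes them attractive for detection in heavy-tailed noise. Barone [1] starts from an elliptical model and proves this universality when the scatter matrix is the identity. For records of length two in stable noise, he expands the pole density to first order in the signal-to-noise ratio (SNR) $\rho$. He then derives a test in the class of Hallin and Paindaveine [6].

On the raw data, the tests of [6] do not require the scatter to be known. We ask whether the Padé method can be improved to the same standard. The obstacle is that correlation between the samples also displaces the poles.

More precisely, we observe $m$ independent records of fixed length $n=2p$. Under $H_1$ they consist of a signal plus spherical $\alpha$-stable noise. Under $H_0$ they consist of centered noise, which may be spherical, circular (elliptical and invariant under a common change of phase), or any elliptical noise. For weak signals we prove that the detection threshold is $\rho\asymp m^{-1/(2\nu)}$, with $\nu$ given in Table 1. The lower bounds hold for every test based on poles and zeros, and tests based on the poles alone attain them. The critical indices $\alpha_1\approx1.21$ and $\alpha_2\approx1.28$ are defined in Section 3.

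**Table 1.**

| noise allowed under $H_0$ | index under $H_1$ | $\nu$ | threshold |
|---|---|---|---|
| spherical | any | 1 | $m^{-1/2}$ |
| circular | $\alpha\ne\alpha_1$ | 2 | $m^{-1/4}$ |
| circular | $\alpha=\alpha_1$ | 3 | $m^{-1/6}$ |
| elliptical, $n\ge4$ | $\alpha>\alpha_1$ | 2 | $m^{-1/4}$ |
| elliptical, $n\ge4$ | $\alpha\le\alpha_1$, $\alpha\ne1$ | 3 | $m^{-1/6}$ |
| elliptical, $n=2$ | $\alpha\ne1,\alpha_2$ | 3 | $m^{-1/6}$ |
| elliptical, $n=2$ | $\alpha=\alpha_2$ | 4 | $m^{-1/8}$ |

In the remaining case, an elliptical null and $\alpha=1$, the power never exceeds the level.

The first row is included for comparison. For $n=2$ it is implicit in [1], and it parallels the rate for axial tests of uniformity [5]. To our knowledge the other rows are new. The pole density in white Gaussian noise is studied in [2], and approximations for general Gaussian pencils are given in [3]. The papers [4, 10] report that the pole pattern of a long record is insensitive to the type of noise, a regime we do not treat. Slow rates caused by singular information are known in other models [7, 11], and our lower bounds use the same idea of matching Taylor expansions. The Cauchy example rests on the classical link between Cauchy and angular Gaussian laws [8, 9, 12].

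Most of the work goes into the upper bounds, because for $n\ge4$ the poles discard much more than a scale factor. We treat the poles and their conjugates as independent variables and study the singularities of the pole density.

Section 1 proves a converse to the universality theorem. Section 2 compares the pole densities under the two hypotheses and constructs the tests. Section 3 computes the exponents for stable noise.

## 1. A converse to universality

Random quantities are written in bold. A centered elliptical noise is an invertible real-linear image of a spherical vector in $\mathbb C^n=\mathbb R^{2n}$ with no atom at zero. Its inverse scatter is a positive definite real quadratic form
$$K(a)=a^*Ha+\Re(a^TBa),\qquad H=H^*,\quad B=B^T,$$
defined up to a positive factor. The noise is *circular* if $B=0$. It is spherical if $K$ is a multiple of $I$, the form $\|a\|^2$. The complex line $[\mathbf a]=\mathbb C\mathbf a$ has the same law as under the Gaussian density proportional to $e^{-K(a)}$. Poles and zeros are functions of $[\mathbf a]$.

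Let $v(z)=(1,z,\dots,z^{n-1})^T$. For $\xi,\eta\in\mathbb C^p$ put
$$V=[v(\xi_1),\dots,v(\xi_p)],\qquad W=[v(\eta_1),\dots,v(\eta_p)],\qquad G=W^TV,$$
$$\delta=\prod_{i<j}(\xi_i-\xi_j)(\eta_i-\eta_j),\qquad g=\frac{\det G}{\delta}.$$
For distinct $\xi_j$, let $L_\xi$ be the column space of $V$. In probabilistic formulas $\eta=\bar\xi$.

We use two elementary facts. First, a polynomial identity that holds on an open part of $\{\eta=\bar\xi\}$ holds for all $(\xi,\eta)$. Second, the maximal minors of $V$ have disjoint sets of monomials. Hence a Hermitian form in these minors that vanishes for all $\xi$ is zero.

**Lemma 1.** *The polynomial $g$ has degree $p$ in each variable and no repeated factor. It is coprime to every nonzero polynomial that omits one of the $2p$ variables. In particular it is coprime to $\delta$ and to each $(\operatorname{adj}G)_{jj}$.*

*Proof.* By the Cauchy–Binet formula, $g=\sum_\lambda s_\lambda(\xi)s_\lambda(\eta)$, where the Schur polynomials $s_\lambda$ run over the partitions inside a $p\times p$ square. Thus each partial degree is at most $p$. Setting all variables except $\xi_i,\eta_j$ to zero leaves $\sum_{k=0}^p(\xi_i\eta_j)^k$. This is a product of $p$ distinct irreducible factors of the form $\xi_i\eta_j-\zeta$.

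The substitution preserves the degrees of $g$ in $\xi_i$ and $\eta_j$, so it preserves those of every factor of $g$. Each factor therefore has the same degree in $\xi_i$ as in $\eta_j$, for all $i,j$. A nonconstant factor thus involves every variable. It stays nonconstant after the substitution, so it cannot be repeated. $\Box$

Almost every $a\in\mathbb C^n$ equals $Vc$, uniquely up to ordering, where $\xi$ lists the poles of the $[p-1,p]$ approximant and $c$ lists the residuals [1, 2]. The complex Jacobian of $(c,\xi)\mapsto Vc$ is the confluent Vandermonde determinant $\pm\prod_jc_j\prod_{i<j}(\xi_i-\xi_j)^4$. The poles, listed in random order, therefore have density
$$f_K(\xi)=\frac{\delta^4(\det K)^{1/2}}{p!\,\pi^n}\int_{\mathbb C^p}\prod_j|c_j|^2\,e^{-K(Vc)}\,dc. \tag{1}$$

In the variables $(c,\bar c)$ the form $2K(Vc)$ has the symmetric matrix
$$M=\begin{pmatrix}V^TBV&V^TH^TW\\ W^THV&W^T\bar BW\end{pmatrix}.$$
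By Cauchy–Binet, $(-1)^p\det M=\delta^2D_K$, where $D_K$ is a polynomial of degree at most $2p$ in each variable. We have $D_I=g^2$. The ratio $D_K/g^2$ equals $\det(K|L_\xi)$, the determinant of $K$ in a real orthonormal basis of $L_\xi$. Wick's formula applied to (1) gives
$$f_K=\frac{N_K}{(\delta^2D_K)^{p+1/2}},\qquad f_I=\frac{\delta^4\operatorname{per}(\operatorname{adj}G)}{p!\,\pi^p(\delta g)^{p+1}}, \tag{2}$$
where $N_K$ is a polynomial whose degree is bounded in terms of $p$.

On $\{g=0\}$ the matrix $\operatorname{adj}G$ has rank at most one, so its permanent is $p!\prod_j(\operatorname{adj}G)_{jj}$. By Lemma 1, $f_I$ has a pole of order exactly $p+1$ along each irreducible factor of $g$.

**Theorem 1.** *If the laws with densities $f_{K_j}$ converge weakly to the law with density $f_I$, then $2nK_j/\operatorname{tr}K_j\to I$. In particular, a centered elliptical noise has the pole law of spherical noise only if it is spherical.*

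*Proof.* We may pass to subsequences and rescale each $K_j$.

*Step 1: after rescaling, $\det(K_j|L_\xi)\to1$ uniformly in $\xi$.* Rescale so that the coefficient vector of $D_{K_j}$ has norm one, and assume $D_{K_j}\to D\ne0$. Take a closed ball in $\{\eta=\bar\xi\}$ on which $\delta^2D>0$. There the polynomials $N_{K_j}$ are nonnegative and have bounded integrals, so we may assume $N_{K_j}\to N$. The densities then converge uniformly on the ball, and hence
$$f_I^2\,(\delta^2D)^{2p+1}=N^2 .$$

Suppose an irreducible factor of $g$ has multiplicity $d$ in $D$. Then $(2p+1)d-2(p+1)$ is even and nonnegative, so $d\ge2$. Thus $g^2$ divides $D$, and the quotient is constant by degree. After a further rescaling, $D_{K_j}\to g^2$. The functions $D_K/g^2$ span a finite-dimensional space of bounded functions, so the convergence of $\det(K_j|L_\xi)$ is uniform.

*Step 2: the $K_j$ do not degenerate.* Let $\kappa_1\ge\dots\ge\kappa_{2n}$ be the eigenvalues of a form $K$. A generic vector $u$ lies in some $L_\xi$. It is also orthogonal to some $L_\xi$, obtained by choosing $p$ roots of $u^*v(z)$. Approximating the last and the first eigenvector by generic vectors gives
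$$\inf_\xi\det(K|L_\xi)\le\min\{\kappa_1\cdots\kappa_{n-1}\kappa_{2n},\ \kappa_2\cdots\kappa_{n+1}\}. \tag{3}$$

Let $E$ be the real span of the first $n$ eigenvectors. Let $\Omega_E$ be the exterior product of the corresponding orthonormal coordinates, and $\Omega_E(L)$ its value on a real orthonormal basis of $L$. Then
$$\det(K|L)\ge\kappa_1\cdots\kappa_n\,\Omega_E(L)^2.$$
In suitable complex coordinates $E^\perp=\mathbb C^r\times\mathbb R^{2p-2r}\times\{0\}^r$. This space has the complex complement $\{(0,x,ix,y):x\in\mathbb C^{p-r},\,y\in\mathbb C^r\}$. Hence $\Omega_E(u_1,iu_1,\dots,u_p,iu_p)$ is a nonzero Hermitian form in $u_1\wedge\dots\wedge u_p$, and so $\Omega_E(L_\xi)\ne0$ for some $\xi$. By compactness of the Grassmannian of the spaces $E$,
$$\sup_\xi\det(K|L_\xi)\ge c_n\,\kappa_1\cdots\kappa_n,\qquad c_n>0. \tag{4}$$

For $K=K_j$, Step 1 together with (3) and (4) gives $\kappa_1\le C\kappa_{n+1}\le C\kappa_n\le C^2\kappa_{2n}$. We may therefore assume $K_j\to K$, with $K$ positive definite and $D_K=g^2$.

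*Step 3: for this $K$, the diagonal of $\operatorname{adj}M$ vanishes.* Fix distinct $\xi_2,\dots,\xi_p$. Let $L'$ be the span of their vectors $v(\xi_j)$, and let $\Pi$ be the orthogonal projector onto $L'^\perp$. Write
$$\min_{x\in L'}K(a+x)=a^*H'a+\Re(a^TB'a),\qquad H'\ge0.$$
Put $v=v(\xi_1)$. Taking Schur complements in $D_K=g^2$, we find $t>0$, independent of $\xi_1$, such that $(v^*H'v)^2-|v^TB'v|^2=t^2(v^*\Pi v)^2$. Equivalently,
$$v^*(H'+t\Pi)v\cdot v^*(H'-t\Pi)v=|v^TB'v|^2 .$$

Suppose the right side is not identically zero. By unique factorization, the first factor on the left is a polynomial in $\xi_1$ times a polynomial in $\bar\xi_1$. Then $H'+t\Pi$ has rank one, whereas its rank is at least $p+1$. Hence $v^TB'v=0$. This says that the Schur complement of $M$ on the indices $1,p+1$ has zero diagonal. The same holds for its inverse, and the claim follows by symmetry.

*Step 4: $K=I$.* On $\{g=0\}$ the matrix $\operatorname{adj}M$ is symmetric, has rank at most one and has zero diagonal. It therefore vanishes there, so $g$ divides all its entries.

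If $p\ge2$, consider $(\operatorname{adj}M)_{12}$, which has degree at most $2p-1$ in $\xi_1$. It vanishes when $\xi_1=\xi_j$ with $3\le j\le p$. It is symmetric in $\xi_1,\xi_2$, and at $\xi_1=\xi_2$ it equals $-(\operatorname{adj}M)_{11}=0$. So it is divisible by
$$g\,(\xi_1-\xi_2)^2\prod_{j\ge3}(\xi_1-\xi_j),$$
which has degree $2p$ in $\xi_1$. It is therefore zero.

By symmetry and conjugation both diagonal blocks of $M^{-1}$ vanish, and hence so do those of $M$. Thus $a^TBa=0$ on every $L_\xi$, and $B=0$. Now $\det(V^*HV)=\det(V^*V)$ for all $\xi$, so $\bigwedge^pH$ is the identity. All products of $p$ of the $2p$ positive eigenvalues of $H$ equal one, and $H=I$. $\Box$

## 2. Pole densities under a weak signal and location tests

### What the poles retain

Let $\mathcal V_k$ be the space of real functions $u\mapsto P(u,\bar u)$ on the unit sphere of $\mathbb C^n$, where the polynomial $P(a,b)$ is homogeneous of degree $k$ in each of $a$ and $b$. These are functions of $[u]$. Multiplying $P$ by $b^Ta$ shows that $\mathcal V_{k-1}\subset\mathcal V_k$. Let $T$ denote conditional expectation given the poles under spherical noise. Define
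$$Z=\{(Vx,Wy):\ \delta\ne0,\ \operatorname{rank}G=p-1,\ Gx=0,\ y^TG=0\}.$$
Note that $b^Ta=0$ for $(a,b)\in Z$.

**Lemma 2.** *Let $k\ge1$ and $f=P(u,\bar u)\in\mathcal V_k$. If $Tf\in T\mathcal V_{k-1}$, then $P=0$ on $Z$.*

*Proof.* After subtracting a multiple of $b^Ta$ from $P$, we may assume $Tf=0$. The norm of a standard Gaussian vector is independent of its direction. The change of variables in (1) therefore gives
$$\int P(Vc,W\bar c)\prod_jc_j\bar c_j\;e^{-c^*Gc}\,dc=0 .$$
By Wick's formula the normalized integral is homogeneous of degree $k+p$ in the entries of $G^{-1}$. Replacing $G^{-1}$ by $\operatorname{adj}G$ yields a polynomial identity in $(\xi,\eta)$.

Where $g=0$ we can write $\operatorname{adj}G=xy^T$. All Wick pairings then agree, and the identity reads
$$(k+p)!\,P(Vx,Wy)\prod_j(\operatorname{adj}G)_{jj}=0 .$$
Here $P(Vx,Wy)$ is a polynomial in the entries of $V(\operatorname{adj}G)W^T$, and hence in $(\xi,\eta)$. By Lemma 1 it is divisible by $g$. $\Box$

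For a unit vector $e$ put $Y(a,b)=(e^*a)(e^Tb)$. On the sphere, $Y=|e^*u|^2$.

**Lemma 3.** *(i) If $b^TRa=0$ on $Z$, then the matrix $R$ is scalar. In particular $Y$ does not vanish identically on $Z$.*

*(ii) Let $B=B^T$ and suppose $(a^TBa)(b^T\bar Bb)=\tau Y^2$ on $Z$. If $\tau=0$ then $B=0$. If $n\ge4$ then $\tau\ge0$.*

*Proof.* Fix $z\ne0$ and a primitive $n$th root of unity $\omega$. The bases $v_i=v(z\omega^i)$ and $\hat v_j=v(z^{-1}\omega^{-j})$ satisfy $\hat v_j^Tv_i=0$ for $i\ne j$. For a set $J$ of $p$ indices, let $S_J$ be the span of the $\hat v_j$ with $j\in J$. We claim that
$$\{v_i\}\times S_J\subset\overline Z\qquad(i\notin J). \tag{5}$$

Take $\eta=(z^{-1}\omega^{-j})_{j\in J}$ and $\xi_1=z\omega^i$, so that the first column of $G$ is zero. As $b$ runs over $S_J$, the polynomial $b^Tv(t)$ runs over the products $r(t)\prod_{l\notin J}(t-z\omega^l)$ with $\deg r\le p-1$. Choose distinct $\xi_2,\dots,\xi_p$ different from all the points $z\omega^l$. The left kernel of $G$ is then one-dimensional and corresponds to $r(t)\propto\prod_{k\ge2}(t-\xi_k)$. These $r$ are dense, which proves (5).

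(i) By (5), $Rv_i$ is a multiple of $v_i$. So every $v(z)$ with $z\ne0$ is an eigenvector of $R$. Any $n$ of these vectors are independent, and therefore $R$ is scalar.

(ii) Let $\tau=0$. Let $x$ be the first column and $y^T$ the first row of $\operatorname{adj}G$. The polynomials $x^TV^TBVx$ and $y^TW^T\bar BWy$ omit $\eta_1$ and $\xi_1$ respectively. Their product with $\delta$ vanishes on $\{g=0\}$, so by Lemma 1 one of them is identically zero. They are conjugate when $\eta=\bar\xi$, so both are zero.

The proof of (5) now shows that $b^T\bar Bb=0$ on every $S_J$. For $p\ge2$ these spaces contain all coordinate planes of the basis $(\hat v_j)$. For $p=1$ they give infinitely many lines in $\mathbb C^2$ as $z$ varies. In both cases $B=0$.

Now let $\tau\ne0$ and $n\ge4$. Choose $z$ so that all $e^*v_i$ and $e^T\hat v_j$ are nonzero. By (5), for each $i$ there is a constant $c_i$ such that $b^T\bar Bb=c_i(e^Tb)^2$ on the span of $\hat v_j,\hat v_k$ whenever $j,k\ne i$. Taking $b=\hat v_j$ with $j\ne i,i'$ gives $c_i=c_{i'}=:c$. Thus $b^T\bar Bb=c(e^Tb)^2$ on all coordinate planes, and hence everywhere. It follows that $\tau=|c|^2$. $\Box$

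### Expansion of the densities

Under $H_1$ each record has the law of
$$\mathbf a=s+\sqrt{\mathbf A}\,\mathbf w,\qquad \rho=\|s\|^2,\qquad e=s/\|s\|. \tag{6}$$
Here $\mathbf w$ is standard complex Gaussian and $\mathbf A>0$ is independent of it. We assume that $\mu_j=E\mathbf A^{-j}<\infty$ for all $j$. Define the formal series
$$\Phi(t)=\sum_{j\ge0}\frac{\mu_jt^j}{j!^2}=\exp\sum_{j\ge1}\lambda_jt^j .$$
Constants may depend on $n$ and on the law of $\mathbf A$, but not on $e$.

Let $F_s$ and $Q_K$ be the densities of $[\mathbf a]$, relative to the uniform law, under (6) and under the noise $K$. Averaging the Gaussian likelihood ratio over phase and norm gives
$$F_s=E\Big[e^{-\rho/\mathbf A}\sum_{j\ge0}\frac{(n)_j}{j!^2}\,(\rho Y/\mathbf A)^j\Big],$$
where $(n)_j$ is the rising factorial. By Kummer's transformation, the expression in brackets is $e^{-\rho(1-Y)/\mathbf A}$ times a polynomial in $\rho Y/\mathbf A$. Since $0\le Y\le1$, the density $F_s$ has uniform Taylor expansions of every order at $\rho=0$.

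Write $H=I-R$. The angular Gaussian density [12], averaged over the phase, is
$$Q_K=(\det K)^{1/2}\int_0^{2\pi}\big(1-u^*Ru-|u^TBu|\cos\varphi\big)^{-n}\frac{d\varphi}{2\pi}.$$

Let $F^{(j)}$ and $Q^{(j)}$ be the Taylor terms of degree $j$ in $\rho$ and in $(R,B)$ respectively. For $j\ge1$ they have mean zero and belong to $\mathcal V_j$. Modulo $\mathcal V_{j-1}$,
$$F^{(j)}\equiv(n)_j\,[t^j]\,\Phi(\rho Yt),\qquad Q^{(j)}\equiv(n)_j\,[t^j]\,e^{t\,u^*Ru}I_0(t|u^TBu|). \tag{7}$$
Here $[t^j]$ extracts a coefficient and $I_0$ is the modified Bessel function.

The next lemma constructs a noise that imitates the signal.

**Lemma 4.** *For all small $\rho$ there is $K=I+O(\rho)$ with $\sup|F_s-Q_K|\le C\rho^\nu$ in each of the following cases:*

*(a) $\nu=1$, with $K=I$;*

*(b) $\nu=2$, with $K$ circular;*

*(c) $\nu=3$, if $\lambda_2\ge0$ or $n=2$, with $K$ circular when $\lambda_2=0$;*

*(d) $\nu=4$, if $n=2$, $\lambda_2\ne0$ and $\lambda_3=0$.*

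*Proof.* Case (a) is clear. For the others take $R=\theta_1ee^*$ and choose $B$ in one of two ways.

- For $\theta_2\ge0$ take $u^TBu=\sqrt{\theta_2}\,(e^*u)^2$. Then $|u^TBu|^2=\theta_2Y^2$.
- For $n=2$ and $\theta_2<0$ take $u^TBu=\sqrt{-\theta_2}\,(e^*u)(e'^*u)$, where $e,e'$ is an orthonormal basis. Then $|u^TBu|^2=\theta_2(Y^2-Y)$.

In either family $Q_K$ is a convergent power series in $\theta_1,\theta_2$. Give $\theta_i$ weight $i$. The part of weight $j\ge1$ is a mean-zero polynomial in $Y$ of degree at most $j$, in which $Y^j$ has coefficient
$$(n)_j\,[t^j]\,e^{\theta_1t}I_0(\sqrt{\theta_2}\,t).$$
In particular the linear terms are $\theta_1q_1(Y)+\theta_2q_2(Y)$, with $\deg q_i=i$. The choice $\theta_1=\lambda_1\rho$, $\theta_2=0$ proves (b).

For (c) take $\theta_1=\lambda_1\rho$ and $\theta_2=4\lambda_2\rho^2$. The coefficient of $\rho^2$ in $F_s-Q_K$ then has mean zero and degree at most one, so it is a multiple of $q_1$. Adding a multiple of $\rho^2$ to $\theta_1$ removes it.

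After this correction the coefficient of $\rho^3Y^3$ in $F_s-Q_K$ is $(n)_3\lambda_3$. In case (d) it vanishes, so the coefficient of $\rho^3$ is a combination of $q_1$ and $q_2$. We remove it by adding multiples of $\rho^3$ to $\theta_1$ and $\theta_2$. The sign of $\theta_2$ is preserved because $\lambda_2\ne0$. $\Box$

The following lemma gives the bounds in the other direction. A *pole test* is a test that uses only the poles of the $m$ records.

**Lemma 5.** *Assume one of the following:*

*(a) $\nu=1$ and the null is spherical;*

*(b) $\nu=2$, the null is circular and $\lambda_2\ne0$;*

*(c) $\nu=2$, $n\ge4$ and $\lambda_2<0$, with any of the three nulls;*

*(d) $\Phi(t)\not\equiv e^{\lambda_1t}I_0(2\sqrt{\lambda_2}\,t)\pmod{t^{\nu+1}}$, with any of the three nulls.*

*Then for each $\beta\in(0,1)$ there are $C,\rho_0>0$ with the following property. For every $m$, some pole test of level $\beta$ has power at least $1-C/(m\rho^{2\nu})$ at all signals with $0<\rho\le\rho_0$.*

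*Proof.* Normalize $K$ by $\operatorname{tr}R=0$. We construct a bounded function $\psi$ of the poles, with values in a Euclidean space, such that
$$\|E_s\psi-E_K\psi\|\ge c\rho^\nu \tag{8}$$
for all $\rho\le\rho_0$ and all $K$ allowed under $H_0$.

First let the components of $\psi$ be a basis of $T\mathcal V_\nu$. We claim that (8) holds for $K$ in a neighborhood of $I$. Otherwise there is a sequence along which $\epsilon=\rho+\|R\|+\|B\|\to0$ and the left side of (8) is $o(\rho^\nu)$. Along a subsequence $e$ converges and
$$(\rho,R,B)/\epsilon\to(r,R_0,B_0)\ne0 .$$

The components of $E_s\psi-E_K\psi$ are the inner products of $T(F_s-Q_K)$ with a basis of $T\mathcal V_\nu$. Hence for each $k\le\nu$,
$$T\sum_{j\le k}\big(F^{(j)}-Q^{(j)}\big)=o(\epsilon^k).$$
Divide by $\epsilon^k$ and pass to the limit modulo $T\mathcal V_{k-1}$. By Lemma 2 and (7), on $Z$ we have
$$\Phi(rYt)\equiv e^{t\,b^TR_0a}\,I_0\Big(t\sqrt{(a^TB_0a)(b^T\bar B_0b)}\Big)\pmod{t^{\nu+1}}. \tag{9}$$

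In case (a) we have $r=1$ and $R_0=0$, so $\lambda_1Y=0$ on $Z$. This contradicts Lemma 3(i), since $\lambda_1=\mu_1>0$. In the other cases $\nu\ge2$, and taking logarithms in (9) gives
$$b^TR_0a=\lambda_1rY,\qquad(a^TB_0a)(b^T\bar B_0b)=4\lambda_2r^2Y^2\qquad\text{on }Z.$$
If $r=0$, Lemma 3 and $\operatorname{tr}R_0=0$ give $R_0=B_0=0$, which is excluded. So $r>0$. The second identity is then impossible in case (b), where $B_0=0$. It is impossible in case (c) by Lemma 3(ii). In case (d), evaluating (9) at a point of the cone $Z$ with $rY=1$ contradicts the hypothesis. This proves the claim.

By Theorem 1, the pole laws of the forms $K$ outside the neighborhood avoid a weak neighborhood of the spherical pole law. So finitely many bounded continuous functions of the poles separate them from that law by a fixed amount in expectation. Append these functions to $\psi$. Since $E_s\psi=E_I\psi+O(\rho)$, inequality (8) now holds for every allowed $K$, after decreasing $c$ and $\rho_0$.

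Scale $\psi$ so that $\|\psi\|\le1$, and let $\bar{\boldsymbol\psi}$ be its average over the records. Reject $H_0$ when
$$\inf_K\|\bar{\boldsymbol\psi}-E_K\psi\|>(\beta m)^{-1/2},$$
the infimum being over the allowed $K$. By Chebyshev's inequality the level is at most $\beta$. If $c\rho^\nu\ge2(\beta m)^{-1/2}$, the same inequality and (8) bound the acceptance probability by $4/(c^2m\rho^{2\nu})$. Otherwise the stated bound is trivial with $C=4/(c^2\beta)$. $\Box$

We can now identify the noises in which a signal is hidden exactly.

**Theorem 2.** *In model (6), with all $\mu_j$ finite and any even $n$, the following are equivalent.*

*(i) $1/\mathbf A$ has the law of $\sigma_1^2\boldsymbol\gamma_1^2+\sigma_2^2\boldsymbol\gamma_2^2$ for some $\sigma_1,\sigma_2\ge0$, where $\boldsymbol\gamma_1,\boldsymbol\gamma_2$ are independent real standard Gaussians.*

*(ii) For every signal $s$ there is $K$ with $F_s=Q_K$.*

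*(iii) There are arbitrarily small nonzero signals whose pole law is that of a centered elliptical noise.*

*If these conditions fail, the conclusion of Lemma 5 holds under the elliptical null for some finite $\nu$.*

*Proof.* Assume (i), and put $\boldsymbol\zeta=\sigma_1\boldsymbol\gamma_1+i\sigma_2\boldsymbol\gamma_2$, independent of $\mathbf w$. The law of $\mathbf w$ is invariant under a change of phase, so
$$[\mathbf a]=[\mathbf w+\mathbf A^{-1/2}s]\overset d=[\mathbf w+|\boldsymbol\zeta|s]\overset d=[\mathbf w+\boldsymbol\zeta s]. \tag{10}$$
The last vector is a nondegenerate centered Gaussian in $\mathbb R^{2n}$. This gives (ii), which implies (iii).

Next consider the formal identity
$$\Phi(t)=e^{\lambda_1t}I_0(2\sqrt{\lambda_2}\,t). \tag{11}$$
If it fails, Lemma 5(d) applies for some $\nu$, and (iii) is false. It remains to show that (11) implies (i).

Under (11) the series $\Phi$ is entire, and $\Phi(t)=E\,I_0(2\sqrt{t/\mathbf A})$. It is positive for $t>0$. This forces $\lambda_2\ge0$, because $I_0$ changes sign on the imaginary axis. It is bounded for $t<0$, which forces $2\sqrt{\lambda_2}\le\lambda_1$. We can therefore choose $\sigma_1,\sigma_2$ with $\sigma_1^2+\sigma_2^2=\lambda_1$ and $\sigma_1^2-\sigma_2^2=2\sqrt{\lambda_2}$. Then
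$$E\,I_0(2|\boldsymbol\zeta|\sqrt t)=\int_0^{2\pi}e^{2t(\sigma_1^2\cos^2\varphi+\sigma_2^2\sin^2\varphi)}\frac{d\varphi}{2\pi}=\Phi(t).$$
For $t<0$ this equates the characteristic functions of the rotation-invariant planar vectors with moduli $|\boldsymbol\zeta|$ and $\mathbf A^{-1/2}$. This proves (i). $\Box$

**Remark 1.** The family in (i) joins the spherical Student laws with one degree of freedom ($\sigma_2=0$) and with two ($\sigma_1=\sigma_2$).

## 3. Exponents for stable noise

Spherical $\alpha$-stable noise, $0<\alpha\le2$, is the case $Ee^{-t\mathbf A}=\exp(-t^{\alpha/2})$ of (6). With $x=2/\alpha\ge1$,
$$\mu_j=\frac1{\Gamma(j)}\int_0^\infty t^{j-1}e^{-t^{\alpha/2}}dt=\frac{\Gamma(1+jx)}{j!}.$$
Put
$$\phi_j(x)=\frac{\Gamma(1+jx)}{j!^3\,\Gamma(1+x)^j}.$$
Expanding $\log\Phi$ gives
$$\frac{\lambda_2}{\mu_1^2}=\phi_2-\frac12,\qquad\frac{\lambda_3}{\mu_1^3}=\phi_3-\phi_2+\frac13,\qquad\frac{\lambda_4}{\mu_1^4}=\phi_4-\phi_3-\frac{\phi_2^2}2+\phi_2-\frac14 .$$

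**Lemma 6.** *There are $1<\alpha_1<\alpha_2<2$ such that $\lambda_2$ has the sign of $\alpha_1-\alpha$, and $\lambda_3=0$ exactly for $\alpha\in\{1,\alpha_2\}$. At $\alpha_2$ we have $\lambda_4+\lambda_2^2/4>0$. The index $\alpha_1$ solves $\Gamma(1+4/\alpha)=4\,\Gamma(1+2/\alpha)^2$.*

*Proof.* Let $\Psi$ be the digamma function and $d_j=\Psi(1+jx)-\Psi(1+x)$. Then $\phi_j'=jd_j\phi_j>0$ for $j\ge2$, and
$$\big(\log(\phi_3'/\phi_2')\big)'=3d_3-2d_2+\frac{d_3'}{d_3}-\frac{d_2'}{d_2}.$$
This is positive for $x\ge1$, by three estimates.

- Since $\Psi'(t)>1/t$, we have $3d_3-2d_2=d_3+2(d_3-d_2)>\log2+2\log\frac43>1$.
- We have $d_3'=3\sum_{k\ge1}(k+3x)^{-2}-\sum_{k\ge1}(k+x)^{-2}\ge0$, by grouping the first sum in threes.
- The function $d_2/x=\sum_{k\ge1}[(k+x)(k+2x)]^{-1}$ decreases, so $d_2'/d_2\le1/x\le1$.

Hence $\phi_3-\phi_2+\frac13$ is a strictly convex function of $\phi_2$ and has at most two zeros. Tabulated values of $\Gamma$ give the following, rounded to four decimals.

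| $x$ | $\phi_2$ | $\phi_3$ | $\phi_4$ |
|---|---|---|---|
| 1.56 | 0.4537 | 0.1215 | 0.0221 |
| 1.57 | 0.4587 | 0.1249 | 0.0232 |
| 2 | 3/4 | 5/12 | 35/192 |

So the zeros of $\lambda_3$ are $x=2$ and a point $x_2\in(1.56,1.57)$. The increasing function $\phi_2$ equals $\frac12$ at a single point $x_1\in(1.57,2)$. Put $\alpha_i=2/x_i$. At $x_2$, the relation $\phi_3=\phi_2-\frac13$ and monotonicity give
$$\frac{\lambda_4+\lambda_2^2/4}{\mu_1^4}=\phi_4+\frac7{48}-\frac{\phi_2(1+\phi_2)}4>0.0220+0.1458-0.1674>0.\qquad\Box$$

A *Padé test* is any test, possibly randomized, that depends on the records only through the lines $[\mathbf a_1],\dots,[\mathbf a_m]$. This includes every test based on poles and zeros.

**Theorem 3.** *Fix an even $n$, a level $\beta\in(0,1)$ and $\alpha\in(0,2]$. Under $H_1$ let the $m$ records be independent, with law (6) and spherical $\alpha$-stable noise. For each applicable row of Table 1 there are $C,\rho_0>0$, depending only on $n,\alpha,\beta$, such that for every $m$:*

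*(i) every Padé test of level $\beta$ has power at most $\beta+C\sqrt m\,\rho^\nu$ at every signal with $0<\rho\le\rho_0$;*

*(ii) some pole test of level $\beta$ has power at least $1-C/(m\rho^{2\nu})$ at every such signal.*

*If $\alpha=1$ and the null is elliptical, every Padé test of level $\beta$ has power at most $\beta$, for every $m$ and every signal $s\in\mathbb C^n$.*

*Proof.* (i) In each row, Lemmas 4 and 6 give an allowed $K=I+O(\rho)$ with $\sup|F_s-Q_K|\le C\rho^\nu$. For small $\rho$ we have $Q_K\ge\frac12$, so the $\chi^2$ divergence of $F_s$ from $Q_K$ is $O(\rho^{2\nu})$. The Kullback–Leibler divergence between the $m$-fold products is then $O(m\rho^{2\nu})$. Pinsker's inequality gives the bound.

(ii) Lemma 5(a), (b) and (c) cover the rows with $\nu\le2$. For the other rows, note that
$$\log\big(e^{\lambda_1t}I_0(2\sqrt{\lambda_2}\,t)\big)=\lambda_1t+\lambda_2t^2-\tfrac14\lambda_2^2t^4+O(t^6).$$
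By Lemma 6, condition (d) of Lemma 5 holds with $\nu=3$ when $\alpha\notin\{1,\alpha_2\}$, and with $\nu=4$ when $\alpha=\alpha_2$.

Finally, for $\alpha=1$ the variable $\mathbf A$ has the Lévy law, with $1/\mathbf A\overset d=2\boldsymbol\gamma_1^2$. The last assertion follows from Theorem 2. $\Box$

**Remark 2.** The imitating noise can be taken $\alpha$-stable with the same $\alpha$, and its scatter is within $O(\rho)$ of the identity. Thus knowing $\alpha$, and knowing the scatter to any fixed positive accuracy, does not improve the exponents. For $\alpha=1$, formula (10) gives the scatter $I+4\tilde s\tilde s^T$, where $\tilde s=(\Re s,\Im s)$. For a constant signal $s_k=c$, the imitating noise is the stationary, exchangeable Cauchy process $\sqrt{\mathbf A}\,(\mathbf w_k+\sqrt2\,c\,\boldsymbol\gamma_1)$, with $\mathbf A,\mathbf w,\boldsymbol\gamma_1$ independent.

**Remark 3.** The loss comes from discarding the phase of each record. The poles together with their normalized residuals determine $\mathbf a/\|\mathbf a\|$. This vector has mean zero under every centered elliptical noise, and a mean of order $\sqrt\rho$ under (6) for small $\rho$. The spatial sign test therefore detects $\rho\gg1/m$ for every $\alpha$. Among the four Padé parameters of [1], only the residuals can remove the obstruction.

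**Remark 4.** The constants are not uniform in $n$ or $\alpha$. The tests of Lemma 5 establish the rates, but they are obtained partly by compactness and are not fully explicit. If nonspherical noise is also allowed under $H_1$, the lower bounds remain valid for the worst-case power. We do not claim that they are then attained.
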